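# A Short Analysis of the Intermediate Similar Triangle Method with Relative Inexactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns smooth convex minimization when the error in the gradient is at most a fraction $\hat\varepsilon$ of its norm. Kornilov, Gorbunov, Alkousa, Stonyakin, Dvurechensky and Gasnikov proved that their Intermediate Similar Triangle Method with parameter $p\in[1,2]$ reaches accuracy $O(LR_0^2\max\{N^{-p},\hat\varepsilon^2\})$ in $N$ steps. They deduced that its restarted version tolerates noise of order $\sqrt{\mu/L}$. We give a short, self-contained proof of both results with explicit constants. The noise is handled in one line, by evaluating a tangent plane of the objective at a point slightly displaced from the minimizer. As a by-product, we show that for $p>1$ the method tolerates more noise than its authors conjectured.

## 1 Introduction

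Gradients produced by an inner numerical procedure are seldom exact, and accelerated methods are sensitive to such errors. For absolute errors this effect is well understood [2, 3]. It led to the intermediate methods of [4], which trade speed for robustness. Here we use the relative error model from Polyak's book [5]:
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\hat\varepsilon\,\|\nabla f(x)\|.$$

Acceleration in this model was studied in [6, 7]. Kornilov et al. [1] then introduced the Intermediate Similar Triangle Method (ISTM). Their main theorem says that, on $L$-smooth convex functions, ISTM converges at rate $N^{-p}$ down to the level $\hat\varepsilon^2LR_0^2$, where $R_0$ is the initial distance to a solution. For $\mu$-strongly convex functions, restarts then preserve the noiseless rate when $\hat\varepsilon\lesssim(\mu/L)^{1/2}$.

Later work turned to other algorithms. A single-loop method with the same tolerance appears in [8]. The tolerance was raised to $(\mu/L)^{1/4}$ in [9, 10, 11], and the last two of these papers also treat convex problems. A lower bound is given in [12]. These results do not cover the ISTM family, and we know of no proof of the ISTM theorem other than the original one.

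That proof starts from a lemma of [13] containing three error sums. It bounds the distance to the solution by induction, derives from the induction hypothesis a decay estimate for every gradient norm, and then treats each sum separately. Our proof needs none of these steps. We observe that relative noise costs no more than moving the comparison point away from the minimizer by $\hat\varepsilon$ times the current distance. Since $f$ grows at most quadratically around a minimizer, this cost is of second order in $\hat\varepsilon$, and the usual potential function absorbs it.

**Paper organization**

Sect. 2 lists the assumptions. Sect. 3 proves the convex and strongly convex results, which are Theorems 3.1 and 3.2 of [1]. Sect. 4, which these proofs do not use, treats larger noise. The Appendix contains an elementary estimate of the step sizes and a remark on constants. All comparisons with [1] refer to its arXiv version of October 2023.

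## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $f:\mathbb R^n\to\mathbb R$ is a differentiable function with a minimizer $x^*$. For a starting point $x^0$ we put $R_0=\|x^0-x^*\|$. Each inequality below is required for all $x,y\in\mathbb R^n$.

**Assumption 1 (Convexity).** $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$.

**Assumption 2 ($L$-smoothness).** For some $L>0$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

**Assumption 3 (Strong convexity).** For some $\mu>0$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

**Assumption 4 (Relative noise).** For some $\hat\varepsilon\in[0,1]$, every answer of the oracle satisfies
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\hat\varepsilon\,\|\nabla f(x)\|.\tag{2}$$

## 3 Intermediate Similar Triangle Method under Relative Noise

### 3.1 Convex Case

The method of [1] is the Similar Triangles Method [14] with step sizes that grow like $k^{p-1}$.

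> **Algorithm 1 (ISTM [1]).**
>
> **Input:** $x^0$, $N\ge1$, $L>0$, $a\ge1$, $p\in[1,2]$.
>
> Put $A_0=0$ and $y^0=z^0=x^0$. For $k=1,\dots,N$, compute
> $$\alpha_k=\frac{(k+1)^{p-1}}{2aL},\qquad A_k=A_{k-1}+\alpha_k,$$
> $$x^k=\frac{A_{k-1}y^{k-1}+\alpha_kz^{k-1}}{A_k},\qquad z^k=z^{k-1}-\alpha_k\widetilde\nabla f(x^k),\qquad y^k=\frac{A_{k-1}y^{k-1}+\alpha_kz^k}{A_k}.$$
> **Output:** $y^N$.

All we need to know about the coefficients is that, for $k\ge1$,
$$aL\alpha_k^2\le\frac{(k+1)^p}{4aL}\le A_k\le\frac{(k+1)^p}{2aL}.\tag{3}$$
This is checked in Appendix A.1.

**Theorem 3.1.** *Suppose that Assumptions 1, 2 and 4 hold. Let $N\ge1$, $p\in[1,2]$ and*
$$a\ge\max\{1,(N+1)^p\hat\varepsilon^2\}.\tag{4}$$
*Then the iterates of ISTM satisfy*
$$f(y^k)-f(x^*)\le\frac{R_0^2}{A_k}\le\frac{4aLR_0^2}{(k+1)^p},\qquad k=1,\dots,N.\tag{5}$$
*In particular, with equality in (4),*
$$f(y^N)-f(x^*)\le4LR_0^2\max\left\{\frac1{(N+1)^p},\ \hat\varepsilon^2\right\}.\tag{6}$$

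**Proof.** After a translation, we may assume that $x^*=0$ and $f(x^*)=0$. Then $\nabla f(0)=0$, and (1) gives $0\le f(u)\le\frac L2\|u\|^2$ for all $u$. Define
$$\Phi_k=A_kf(y^k)+\tfrac12\|z^k\|^2.$$
Fix $k\in\{1,\dots,N\}$. Write $g=\nabla f(x^k)$ and $\tilde g=\widetilde\nabla f(x^k)$, and let $\ell(v)=f(x^k)+\langle g,v-x^k\rangle$. By convexity, $\ell\le f$.

*Step 1: the usual estimate.* We have $y^k-x^k=\frac{\alpha_k}{A_k}(z^k-z^{k-1})$. Apply (1), and then use that $\ell$ is affine, that $\ell\le f$, and that $aL\alpha_k^2\le A_k$:
$$
\begin{aligned}
A_kf(y^k)&\le A_k\ell(y^k)+\frac{L\alpha_k^2}{2A_k}\|z^k-z^{k-1}\|^2\\
&\le A_{k-1}f(y^{k-1})+\alpha_k\ell(z^k)+\frac1{2a}\|z^k-z^{k-1}\|^2.
\end{aligned}
$$
Squaring $z^{k-1}=z^k+\alpha_k\tilde g$ gives
$$\tfrac12\|z^k\|^2=\tfrac12\|z^{k-1}\|^2-\alpha_k\langle\tilde g,z^k\rangle-\tfrac12\|z^k-z^{k-1}\|^2.$$
Adding the two relations and writing $\ell(z^k)=\ell(0)+\langle g,z^k\rangle$, we obtain
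$$\Phi_k-\Phi_{k-1}\le\alpha_k\big(\ell(0)+\langle g-\tilde g,z^k\rangle\big)-\frac{a-1}{2a}\|z^k-z^{k-1}\|^2.\tag{7}$$

*Step 2: the noise.* Put $u=\hat\varepsilon\|z^k\|\,g/\|g\|$, or $u=0$ if $g=0$. By (2), $\langle g-\tilde g,z^k\rangle\le\hat\varepsilon\|g\|\|z^k\|=\langle g,u\rangle$. Hence
$$\ell(0)+\langle g-\tilde g,z^k\rangle\ \le\ \ell(u)\ \le\ f(u)\ \le\ \tfrac L2\hat\varepsilon^2\|z^k\|^2\ \le\ L\hat\varepsilon^2\Phi_k.\tag{8}$$

*Step 3: summation.* Let $M=\max_{0\le k\le N}\Phi_k$. Since $a\ge1$, (7) and (8) give $\Phi_k-\Phi_{k-1}\le L\hat\varepsilon^2\alpha_kM$. Sum these inequalities up to an index where the maximum is attained. By (3) and (4) we have $L\hat\varepsilon^2A_N\le\frac12$, so
$$M\le\Phi_0+L\hat\varepsilon^2A_NM\le\tfrac12R_0^2+\tfrac12M.$$
Thus $A_kf(y^k)\le M\le R_0^2$, and (5) follows from (3). $\square$

**ISTM discussion**

Theorem 3.1 of [1] gives the bound $16aLR_0^2/(N+1)^p$ for $a$ of order
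$$\max\{1,\ N^{p/4}\sqrt{\hat\varepsilon},\ N^{p/2}\hat\varepsilon,\ N^p\hat\varepsilon^2\}.$$
With $t=N^p\hat\varepsilon^2$, the four entries are $1,t^{1/4},t^{1/2},t$, so this maximum equals $\max\{1,t\}$. For the same reason, the four-term rate in [1] has the same order as (6).

Since $(N+1)^p\le4N^p$, condition (4) holds whenever $a\ge\max\{1,4t\}$. This includes every value admitted by the proof in [1], whose conditions force $a\ge\max\{1,64t\}$. We therefore recover the whole theorem, for all $N\ge1$, $p\in[1,2]$ and $\hat\varepsilon\in[0,1]$, with the constant $4$ in place of $16$.

Inequality (8) also explains the level $\hat\varepsilon^2LR_0^2$. Up to a constant, it is the largest residual that an $L$-smooth function can have at distance $\hat\varepsilon R_0$ from its minimizer.

The individual tools are classical. The potential $\Phi_k$ and Step 1 are the standard analysis of accelerated methods [14, 15, 16]. Step 3 is a discrete Grönwall argument. Related arguments are used for absolute errors in [3], and for time-varying relative errors in continuous time in [17].

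Evaluating a tangent plane at a displaced point is the textbook way to prove that $\ell(x^*)\le f(x^*)-\|g\|^2/(2L)$ [18, Theorem 2.1.5]. One can also obtain (8) from this inequality and Young's inequality. Keeping such squared-gradient terms is familiar from the optimized gradient method [19]. The simplification comes from applying this device directly to the noise term at the new point $z^k$, so that $\|g\|$ never has to be estimated.

### 3.2 Strongly Convex Case

We pass to strongly convex functions by the standard restart argument, as in [1].

> **Algorithm 2 (RISTM [1]).**
>
> **Input:** $x^0$, $K$, $N$, $L$, $a$, $p$.
>
> Put $w^0=x^0$. For $i=1,\dots,K$, let $w^i$ be the output of ISTM with input $(w^{i-1},N,L,a,p)$.
>
> **Output:** $w^K$.

**Theorem 3.2.** *Suppose that Assumptions 2, 3 and 4 hold with $\hat\varepsilon\le\frac14\sqrt{\mu/L}$. Let $p\in[1,2]$ and $0<\varepsilon\le\mu R_0^2$. Run RISTM with*
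$$K=\left\lceil\log_2\frac{\mu R_0^2}{\varepsilon}+1\right\rceil,\qquad N=\left\lceil\Big(\frac{16L}{\mu}\Big)^{1/p}\right\rceil,\qquad a=\max\{1,(N+1)^p\hat\varepsilon^2\}.$$
*Then $f(w^K)-f(x^*)\le\varepsilon$, and the number of oracle calls is*
$$KN=O\left(\Big(\frac L\mu\Big)^{1/p}\log_2\frac{2\mu R_0^2}{\varepsilon}\right).$$

**Proof.** Both entries of the maximum in (6) are at most $\mu/(16L)$. Strong convexity and (6) therefore give
$$\frac\mu2\|w^i-x^*\|^2\le f(w^i)-f(x^*)\le\frac\mu4\|w^{i-1}-x^*\|^2.\tag{9}$$
Each run thus reduces the squared distance by a factor of at least two. The right inequality in (9) with $i=K$ yields $f(w^K)-f(x^*)\le2^{-K-1}\mu R_0^2\le\varepsilon$. $\square$

**RISTM discussion**

For $p=2$, this is the accelerated complexity under noise of order $\sqrt{\mu/L}$. If $\varepsilon>\mu R_0^2$, one run suffices by (9).

In [1], the length of a run is printed as $\lceil(L/\mu)^{1/p}\rceil$, and the proof suppresses an absolute constant. Theorem 3.2 makes that constant explicit. Appendix A.2 shows that some constant is necessary.

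## 4 Intermediate Similar Triangle Method under Larger Noise

So far we have discarded the last term of (7). When $a\ge2$, that term can absorb the noise instead.

**Theorem 4.1.** *Suppose that Assumptions 1, 2 and 4 hold. Let $N\ge1$ and $p\in[1,2]$. If $a\ge2$ and $\hat\varepsilon\le1/(3\sqrt N)$, then ISTM satisfies (5).*

**Proof.** We keep the notation of the proof of Theorem 3.1. Its Step 1 did not use (4), so (7) still holds. Put $d=\|z^k-z^{k-1}\|$. Since $\hat\varepsilon\le\frac13$, (2) gives $d=\alpha_k\|\tilde g\|\ge\frac23\alpha_k\|g\|$. Also $\ell(0)\le f(0)=0$. Hence (7) and (2) imply
$$\Phi_k-\Phi_{k-1}\le\tfrac32\hat\varepsilon\,d\,\|z^k\|-\tfrac14d^2\le\tfrac94\hat\varepsilon^2\|z^k\|^2\le\frac{M}{2N}.$$
Summing gives $M\le\frac12R_0^2+\frac12M$, and we conclude as before. $\square$

Take $a=2$ and $\hat\varepsilon=1/(3\sqrt N)$. The residual is then at most $8LR_0^2/(N+1)^p$, whereas $\hat\varepsilon^2LR_0^2=LR_0^2/(9N)$. For $p>1$, the ratio of these quantities tends to zero as $N\to\infty$. So a smaller choice of $a$ improves the estimates of [1] by more than a constant factor, contrary to the conjecture in Sect. 5.1 of that paper. The experiments in that section use $\hat\varepsilon=0.75$ and $0.95$, which lie outside the range of Theorem 4.1.

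With $a=2$ and $N=\lceil(32L/\mu)^{1/p}\rceil$, Theorem 4.1 again gives (9). RISTM therefore keeps its complexity under noise of order $(\mu/L)^{1/(2p)}$. For $p=2$, this matches the threshold $(\mu/L)^{1/4}$ obtained earlier for other methods in [9, 10, 11].

## 5 Conclusions and open questions

The convergence theorem for ISTM under relative noise follows from the noiseless potential argument and one additional line, inequality (8). The same potential shows that restarted ISTM with $p=2$ remains accelerated under noise of order $(\mu/L)^{1/4}$. We do not claim that this threshold is sharp. The lower bound of [12] excludes acceleration when $\hat\varepsilon\ln(L/\mu)\to\infty$, which leaves a wide gap.

## References

[1] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, A. Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023. Journal version: *J. Optim. Theory Appl.* 207, article 62, 2025.

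[2] O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146:37–75, 2014.

[3] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

[4] O. Devolder, F. Glineur, Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17.

[5] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[6] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.* 194:975–1016, 2022.

[7] A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optim. Methods Softw.* 38:1180–1229, 2023.

[8] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

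[9] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.

[10] A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

[11] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.

[12] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[13] E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.

[14] A. Gasnikov, Yu. Nesterov. Universal method for stochastic composite optimization problems. *Comput. Math. Math. Phys.* 58:48–64, 2018.

[15] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

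[16] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. *Found. Trends Optim.* 5:1–245, 2021.

[17] *Non-convexity and gradient errors in Nesterov dynamics: a Lyapunov approach with indefinite derivatives*. arXiv:2612.32513, 2026.

[18] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[19] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159:81–107, 2016.

## Appendix

### A.1 Proof of the step-size bounds (3)

The first inequality holds because $2p-2\le p$. For the other two, note that $2aLA_k=\sum_{j=2}^{k+1}j^{p-1}$. Since $1\le p\le2$, each term satisfies $j(k+1)^{p-2}\le j^{p-1}\le(k+1)^{p-1}$. Summing, and using $k(k+3)\ge(k+1)^2$ for $k\ge1$, we get
$$\frac{(k+1)^p}{2}\le\frac{k(k+3)}2(k+1)^{p-2}\le2aLA_k\le(k+1)^p.\qquad\square$$

### A.2 The constant in the length of a run

We show that Theorem 3.2 fails with $N=\lceil(L/\mu)^{1/p}\rceil$, even without noise. Take $f(x)=x^2/2$ on $\mathbb R$, with $\mu=1$, $L=625$, $p=2$, $x^0=1$ and any $a\ge1$. Then $N=25$ and $A_N=N(N+3)/(4aL)\le0.28$.

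The points $x^k$ and $y^k$ are formed by convex combinations, and $z^k=z^{k-1}-\alpha_kx^k$. By induction, $x^k,y^k,z^k\in[1-A_k,1]$ for $1\le k\le N$. By linearity, each run multiplies its starting point by at least $0.72$, so
$$f(w^K)\ge\tfrac12\cdot0.5184^K.$$
For large $K$ this exceeds $2^{1-K}$, which is a target accuracy for which the theorem prescribes exactly $K$ runs.
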